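# A Sklar Theorem for Minimax Kullback–Leibler Risk, with an Explicit Remainder

Claude

*Autonomous unpublished manuscript*

**Abstract:** Copula methods split the estimation of a multivariate density into $d$ univariate problems and one dependence problem. We study the cost of this splitting under Kullback–Leibler loss. Take arbitrary classes of marginal densities and any class of copula densities with bounded entropy. The minimax risk for the joint density is then the sum of the minimax risks for the margins and the copula, with constant one, up to a shift of the sample size and an explicit remainder. The remainder is governed by the divergence $\Delta_n$ between a copula sample and its Iman–Conover reordering. For cumulative risk and a known copula, $\Delta_n$ is exactly the worst possible excess over the sum. Under explicit bounds on the strength of dependence, $\Delta_n=O(d\log n)$ for the Gaussian, Student, Clayton, Gumbel–Hougaard and Frank families. For Hölder margins bounded above and below, and a Clayton or Gumbel–Hougaard parameter in a compact set away from independence, the joint minimax risk is $(1+o(1))d$ times the univariate one, uniformly in $d$. The upper bounds come from an explicit but computationally heavy estimator, which accepts any univariate estimators as input.

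**Keywords:** Copula, curse of dimension, minimax risk, oracle inequality, rank likelihood, tail dependence

**JEL Classification:** C13, C14

**Résumé :** Pour la perte de Kullback–Leibler et des copules d'entropie bornée, le risque minimax d'une densité multivariée est la somme des risques minimax des marges et de la copule, à un décalage de la taille d'échantillon et à un reste explicite près. Ce reste ne dépend pas des marges.

**Mots clés :** Copule, fléau de la dimension, risque minimax, vraisemblance des rangs

# 1 Introduction

By Sklar (1959), a multivariate density is determined by its margins and its copula. This suggests estimating each margin by a good univariate method and treating the dependence separately. Liebscher (2005) does so with standard kernels and a parametric copula. Bouezmarni and Rombouts (2007) use gamma and local linear kernels, so that positive data cause no boundary bias. They obtain the univariate rate $n^{-4/5}$ for the mean integrated squared error, and their simulations indicate that bandwidths can be chosen one margin at a time. Their theory assumes a bounded copula density, whereas the Gaussian and Gumbel–Hougaard densities in their simulations are unbounded. Nagler and Czado (2016) prove pointwise rates that do not depend on the dimension for simplified vines, and Park and Gaynanova (2026) obtain Wasserstein rates for Gaussian copulas. Autin, Le Pennec, and Tribouley (2010) study rates for the copula density alone.

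These results concern particular estimators or smoothness classes. Behind them lies a general question: is the joint problem exactly as hard as its parts taken together? The answer could fail in either direction. The estimated margins enter the argument of the copula density, where their errors may be amplified. The Kullback–Leibler decomposition of Chen and van Leeuwen (2026) contains such a term, with no fixed sign. On the other hand, dependence carries information on the margins. It can reduce asymptotic variances (Chen, Fan, and Tsyrennikov, 2006) and even improve rates (Einmahl and van den Akker, 2011). We know of no published result that compares the joint minimax risk with those of its parts for general classes, or with the exact constant.

We give such a comparison for Kullback–Leibler loss. Let $S_n$ be the sum of the $d$ univariate minimax risks and of the minimax risk for the copula when the margins are known. For arbitrary classes of margins, copulas with bounded entropy and $1\le m\le n$, we prove
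$$S_{n+m}-\frac{2\bar\Delta_{n+m}}{m}\ \le\ \text{joint minimax risk at sample size } n\ \le\ S_{n-m}+\frac{2\bar\Delta_n}{m}.$$
The quantity $\bar\Delta_n$ depends only on the copulas. For the usual families with bounded strength of dependence it is $O(d\log n)$, including those with tail dependence. The remainder is then negligible against $d$ nonparametric marginal risks, however large $d$ is. Boundaries, tails and smoothness of the margins enter only through the univariate risks. We also show that the remainder is the best possible for cumulative risk and a known copula, and that additivity can fail for a rough copula.

Several tools are borrowed. The reordering scheme is due to Iman and Conover (1982); see also Mainik (2015). Hoff (2007) uses the rank likelihood for copula inference. Averaging predictive densities is taken from Yang and Barron (1999), and the link between risks and increments of mutual information from Haussler and Opper (1997). The population entropy is known to split into marginal and copula parts (Calsaverini and Vicente, 2009). In two dimensions our remainder is a second-order term in the entropy of rank patterns, whose leading order is studied by Maga (2025). Han and Niles-Weed (2024) bound a related divergence for permutation mixtures. Other sources are credited where they are used.

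Section 2 constructs the estimator and Section 3 states the general results. Section 4 gives explicit bounds for five copula families, and Section 5 applies the results to smooth margins. Section 6 summarizes the findings and their limits. All proofs are in the appendix.

# 2 Semiparametric density estimator

Let $X_i=(X_i^1,\dots,X_i^d)$, $i=1,\dots,n$, be independent with density $f$ on $\mathbb R^d$, $d\ge2$. Positive data correspond to a support in $[0,\infty)^d$. Write
$$f(x)=c\big(F_1(x_1),\dots,F_d(x_d)\big)\prod_{j=1}^d f_j(x_j),\tag{1}$$
where $f_j$ and $F_j$ are the marginal densities and distribution functions. The copula density $c$ is the density of the unobserved vectors $U_i=(F_1(X_i^1),\dots,F_d(X_i^d))$. We write $D(p\|q)=\int p\log(p/q)$ for the Kullback–Leibler divergence and $I(\cdot\,;\cdot)$ for mutual information.

An $n\times d$ array without ties is equivalent to its matrix $R$ of within-column ranks together with its sorted columns $O^1,\dots,O^d$. The arrays $X$ and $U$ have the same ranks, whose law $p_n$ depends only on $c$. Let $P_n$ be the law of $U$. Now keep the ranks of $U$ and replace its sorted columns by $d$ fresh, independent, sorted uniform samples. Let $P_n^*$ be the law of this reordered array. The *reordering cost* of the copula is
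$$\Delta_n(c)=D(P_n\|P_n^*),\qquad \Delta_0(c)=0.\tag{2}$$
Lemma 1 in the appendix gives the equivalent form
$$\Delta_n(c)=n\int c\log c-D(p_n\|\text{uniform}).\tag{3}$$

To define the estimator, split the sample into blocks of sizes $k\ge0$ and $m\ge1$, with $k+m=n$. Choose any univariate density estimators $\hat f_1,\dots,\hat f_d$, computed on the first block. Normalized gamma kernel estimators with cross-validated bandwidths are one possibility. Choose also any rule $\hat c(\cdot\,;u_1,\dots,u_k)$ that would estimate $c$ if the margins were known. Its output must be a density but need not be a copula density.

First, let $U^*$ be the $k\times d$ array that has the ranks of the first block and fresh sorted uniform columns. For every $m\times d$ rank matrix $r$, put
$$\hat\ell(r)=E^*\Big[\Pr\big\{m\text{ independent draws from }\hat c(\cdot\,;U^*)\text{ have ranks }r\big\}\Big],\tag{4}$$
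where $E^*$ averages over the fresh uniforms. Second, define on $m\times d$ arrays
$$\hat q(x_1,\dots,x_m)=(m!)^d\,\hat\ell\big(R(x)\big)\prod_{i=1}^m\prod_{j=1}^d\hat f_j(x_i^j).\tag{5}$$
This is a probability density. Third, let $\hat q_i$ be the conditional density of its $i$th row given the earlier rows, and set
$$\hat f(x)=\frac1m\sum_{i=1}^m\hat q_i(x\mid X_{k+1},\dots,X_{k+i-1}).\tag{6}$$

Like the estimator of Bouezmarni and Rombouts, (5) multiplies the estimated margins by a function of the ranks. Their function is the copula density evaluated at the empirical distribution functions. Ours is a rank likelihood, which makes (5) integrate exactly to one and leaves no interaction between the marginal errors and the copula.

# 3 Convergence properties

For a nonempty class $\mathcal G$ of densities, define
$$r_n(\mathcal G)=\inf_{\hat g}\sup_{g\in\mathcal G}E\,D(g\|\hat g),\qquad \rho_n(\mathcal G)=\inf_q\sup_{g\in\mathcal G}D(g^{\otimes n}\|q).$$
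Here $\hat g$ ranges over all density estimators based on $n$ observations from $g$, and $q$ over all joint densities for $n$ observations. By the chain rule, $\rho_n$ is the minimax value of the sum of the risks at sample sizes $0,\dots,n-1$. We call it the cumulative risk.

Let $\mathcal P$ be the class of densities (1) with $c\in\mathcal C$ and $f_j\in\mathcal F_j$. Put
$$S_n=r_n(\mathcal C)+\sum_{j=1}^d r_n(\mathcal F_j),\qquad T_n=\rho_n(\mathcal C)+\sum_{j=1}^d\rho_n(\mathcal F_j),\qquad \bar\Delta_n=\sup_{c\in\mathcal C}\max_{k\le n}\Delta_k(c).$$
The risks for $\mathcal C$ refer to observing the $U_i$ themselves. No condition is placed on the classes $\mathcal F_j$.

**Assumptions on the copula**

Write $c_j(t,y)$ for $c$ with $j$th argument $t$ and remaining arguments $y$. Thus $c_j(t,\cdot)$ is the conditional density of the other coordinates given $U^j=t$. When $t\mapsto\sqrt{c_j(t,y)}$ is locally absolutely continuous on $(0,1)$ for almost every $y$, define the Fisher information
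$$J_j(t)=4\int\Big(\partial_t\sqrt{c_j(t,y)}\Big)^2dy.$$

**P1.** $\sup_{c\in\mathcal C}\int c\log c<\infty$.

**P2.** For each $j$, $J_j$ is defined and $t^2(1-t)^2J_j(t)\le L_j$ for almost all $t$.

**P3.** For some $s\in(0,1]$, $D\big(c_j(t,\cdot)\|c_j(u,\cdot)\big)\le L_j|t-u|^{2s}$ for all $j$ and all $t,u\in(0,1)$.

By (3), P1 just says that $\bar\Delta_n$ is finite. Conditions P2 and P3 are alternatives, used only to bound it. We begin with the risk of the estimator.

**Proposition 1. Oracle inequality for $\hat f$**

*For every density $f$ and every choice of $\hat f_1,\dots,\hat f_d$ and $\hat c$,*
$$E\,D(f\|\hat f)\le\sum_{j=1}^dE\,D(f_j\|\hat f_j)+E\,D\big(c\,\|\,\hat c(\cdot\,;U_1,\dots,U_k)\big)+\frac{\Delta_k(c)+\Delta_m(c)}{m}.\tag{7}$$

The middle term is the risk that $\hat c$ would have with the true margins. The bound is minimized by tuning each margin separately for its own Kullback–Leibler risk. The next proposition, our main result, shows that no other procedure does essentially better in the minimax sense.

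**Proposition 2. Additivity of the minimax risk**

*Under P1, for arbitrary classes $\mathcal F_1,\dots,\mathcal F_d$ and all $1\le m\le n$,*
$$S_{n+m}-\frac{2\bar\Delta_{n+m}}m\ \le\ r_n(\mathcal P)\ \le\ S_{n-m}+\frac{2\bar\Delta_n}m,\tag{8}$$
$$T_n-\bar\Delta_n\ \le\ \rho_n(\mathcal P)\ \le\ T_n+\bar\Delta_n.\tag{9}$$
*If $\mathcal C$ has a single element, then also $\rho_n(\mathcal P)\ge T_n$.*

**Remark 1.** *Suppose that $S_n$ is regularly varying and $\bar\Delta_{2n}=o(nS_n)$. Taking $m=\lceil\eta n\rceil$ in (8), and letting first $n\to\infty$ and then $\eta\to0$, gives $r_n(\mathcal P)/S_n\to1$.*

The reordering cost might seem to be an artifact of our construction. In fact it is the exact price of dependence in the worst case.

**Proposition 3. Exactness of the remainder**

*Let $\mathcal C=\{c\}$ with $\int c\log c<\infty$. For every $n\ge1$,*
$$\sup_{\mathcal F_1,\dots,\mathcal F_d}\Big\{\rho_n(\mathcal P)-\sum_{j=1}^d\rho_n(\mathcal F_j)\Big\}=\Delta_n(c),\tag{10}$$
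*where the supremum is over classes with finite $\rho_n$. It is unchanged if each class must consist of uniformly bounded densities on a bounded subinterval of $[0,\infty)$.*

The last proposition of this section bounds the cost by a sum with one term per coordinate.

**Proposition 4. Size of the reordering cost**

*(a) If $\int c\log c<\infty$, then $\Delta_n(c)=o(n)$.*

*(b) If the $J_j$ are defined, then $\Delta_n(c)\le\sum_j\int_0^1t(1-t)J_j(t)\,dt$ for all $n$.*

*(c) Under P2, $\Delta_n(c)\le13\log(en)\sum_jL_j$ for all $n\ge1$.*

*(d) Under P3, $\Delta_n(c)\le n^{1-s}\sum_jL_j$ for all $n\ge1$.*

# 4 Finite sample properties

We now make the remainder explicit. Let $\Sigma$ be a nonsingular correlation matrix and $\Omega=\Sigma^{-1}$. An Archimedean copula with generator $\psi$ has distribution function $\psi(\sum_j\psi^{-1}(u_j))$.

Table 1: Constants in assumption P2.

| Model | Copula | Specification | $L_j$ |
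|---|---|---|---|
| A | Gaussian | correlation $\Sigma$ | $\frac\pi2(\Omega_{jj}-1)$ |
| B | Student | correlation $\Sigma$, $\nu\ge1$ degrees of freedom | $\frac{\pi^2}2(\Omega_{jj}+1)$ |
| C | Clayton | $\psi(x)=(1+x)^{-1/\theta}$, $\theta>0$ | $\theta(1+\theta)$ |
| D | Gumbel–Hougaard | $\psi(x)=\exp(-x^{1/\theta})$, $\theta\ge1$ | $\theta^2-1$ |
| E | Frank | $\psi(x)=-\theta^{-1}\log\{1-(1-e^{-\theta})e^{-x}\}$, $\theta>0$ | $\theta(1+\theta)$ |

**Proposition 5. The usual families**

*In every dimension, Models A to E satisfy P2 with the constants of Table 1.*

For example, under Model D the last term of (7) is at most
$$\frac{26(\theta^2-1)\,d\log(en)}{m},$$
whatever the margins are. With $m$ of order $n/\log n$, the preliminary estimators use almost the whole sample, and the extra risk per coordinate is $O(\log^2n/n)$. Models A and B need only a bound on $d^{-1}\operatorname{tr}\Omega$, which is weaker than a lower bound on the eigenvalues of $\Sigma$.

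# 5 Application

Fix $\beta>0$, $M>0$ and $0<a<1$. Let $\mathcal H$ be the class of densities $g$ on $[0,1]$ with $a\le g\le1/a$ and Hölder norm $\|g-1\|_{C^\beta}\le M$. It is known that $r_n(\mathcal H)\asymp n^{-2\beta/(2\beta+1)}$ (Yang and Barron, 1999). A fixed increasing change of variable, such as $t\mapsto t/(1-t)$, alters neither copulas nor risks. The results therefore also cover the corresponding densities on $[0,\infty)$, which do not vanish at the boundary.

**Proposition 6. Exact asymptotic additivity**

*Let $\mathcal F_1=\dots=\mathcal F_d=\mathcal H$, fix $L<\infty$ and let $n\to\infty$.*

*(a) Let $\mathcal C$ be one of the following: a single copula satisfying P2 with $\sum_jL_j\le Ld$; Model C with $\theta$ unknown in a fixed compact interval of $(0,\infty)$; Model D with $\theta$ unknown in a fixed compact interval of $(1,\infty)$. Then, uniformly in $d\ge2$,*
$$r_n(\mathcal P)=d\,r_n(\mathcal H)\Big\{1+O\big(n^{-1/(4\beta+2)}\sqrt{\log n}\big)\Big\}.$$

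*(b) Let $\mathcal C$ consist of all Gaussian copulas with $\operatorname{tr}\Omega\le Ld$, where $L\ge1$, and let $d=o(n^{1/(2\beta+1)})$. Then $r_n(\mathcal P)=(1+o(1))\,d\,r_n(\mathcal H)$.*

*(c) Fix $d\ge2$ and $s>0$. Let $\mathcal C$ consist of all copula densities with $a\le c\le1/a$ and $\|c-1\|_{C^s}\le M$. Then $r_n(\mathcal P)=(1+o(1))\{r_n(\mathcal C)+d\,r_n(\mathcal H)\}$.*

For $\beta=2$, part (a) gives the order $d\,n^{-4/5}$. To first order, an unknown Gumbel–Hougaard dependence neither raises nor lowers the risk. Some regularity is nevertheless needed, even for a bounded and completely known copula density.

**Proposition 7. Failure for a rough copula**

*Let $d=2$, $\mathcal F_1=\mathcal F_2=\mathcal H$ and $0<s<\beta/(\beta+1)$. Put $\gamma=s(\beta+1)$, so that $\gamma<\beta$. There is an $s$-Hölder copula density with $1/2\le c\le3/2$ such that, for $\mathcal C=\{c\}$,*
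$$\liminf_n\ n^{2\gamma/(2\gamma+1)}\,r_n(\mathcal P)>0.$$

# 6 Conclusion

Under Kullback–Leibler loss, Sklar's decomposition of a density carries over to its minimax risk, up to a shift of the sample size and a remainder that depends only on the copula. Under P2 with bounded constants, the reordering cost is at most logarithmic in $n$ and linear in $d$. Univariate methods for boundary correction or bandwidth selection then pass their Kullback–Leibler guarantees on to the joint density with constant one.

The results have two limits. They concern Kullback–Leibler loss, which controls the $L_1$ and Hellinger errors but not the integrated squared error. Also, (6) involves rank probabilities, for which we give no efficient algorithm. We do not claim that the simpler plug-in estimator satisfies (7).

# Appendix

We use freely the chain rule, the data processing inequality, and the convexity and weak lower semicontinuity of $D$; see Polyanskiy and Wu (2025). We also use the following identity. If $g$ is a random density and $Z$ is drawn from $g$, then for every density $q$,
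$$E\,D(g\|q)=I(g;Z)+D(Eg\|q).\tag{11}$$

**Lemma 1.** *Let $\ell$ be a law on $n\times d$ rank matrices and let $q_1,\dots,q_d$ be symmetric densities on $\mathbb R^n$. Write $x^j$ for the $j$th column of an array $x$. Then $q(x)=(n!)^d\ell(R(x))\prod_jq_j(x^j)$ is a density, and*
$$D(f^{\otimes n}\|q)=\Delta_n(c)+D(p_n\|\ell)+\sum_{j=1}^dD(f_j^{\otimes n}\|q_j).\tag{12}$$

*Proof.* Describe an array by its ranks and its $d$ sorted columns. In these $d+1$ components, $q$ is the product of $\ell$ and the densities $n!\,q_j$ on increasing vectors. For any law $\mu$ with marginals $\mu_0,\dots,\mu_d$, and any laws $\nu_0,\dots,\nu_d$,
$$D\big(\mu\,\|\otimes_j\nu_j\big)=D\big(\mu\,\|\otimes_j\mu_j\big)+\sum_jD(\mu_j\|\nu_j).$$
Take $\mu=f^{\otimes n}$. The first term equals $\Delta_n(c)$, because the sorted columns of $X$ are the images of those of $U$ under the injective maps $F_j^{-1}$. The rank component contributes $D(p_n\|\ell)$. Column $j$ contributes $D(f_j^{\otimes n}\|q_j)$, since both densities are symmetric. ■

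Taking $\ell$ uniform and $q_j=f_j^{\otimes n}$ gives (3).

For a finitely supported prior $\pi$ on a class $\mathcal G$, let $g\sim\pi$ and let $Z_1,Z_2,\dots$ be drawn independently from $g$. Put
$$I_n(\pi)=I(g;Z_1,\dots,Z_n),\qquad b_n(\pi)=I_{n+1}(\pi)-I_n(\pi).$$
By (11) applied to the posterior, $b_n(\pi)$ is the Bayes risk with $n$ observations, and the posterior mean of $g$ attains it. In particular $b_n(\pi)$ is nonincreasing in $n$. The next lemma is a version of the minimax theorem of Haussler (1997).

**Lemma 2.** *For any class $\mathcal G$ of densities on a Euclidean space, $r_n(\mathcal G)=\sup_\pi b_n(\pi)$ and $\rho_n(\mathcal G)=\sup_\pi I_n(\pi)$.*

*Proof.* The second claim is the first one, at sample size zero, for the class $\{g^{\otimes n}\}$. In the first claim, "$\ge$" is clear. Let $v>\sup_\pi b_n(\pi)$ be finite.

Consider a finite subclass $g_1,\dots,g_N$, with average $\bar g$. Let $V\subset\mathbb R^N$ be the set of vectors that dominate the risk vector of some estimator. This set is nonempty, convex and upward closed. If $(v,\dots,v)\notin V$, separation gives a prior $\pi$ with $\sum_i\pi_iw_i\ge v$ for all $w\in V$. But mixing the Bayes estimator with $\bar g$, with weight $\varepsilon$ on $\bar g$, gives finite risks whose $\pi$-average is at most $b_n(\pi)-\log(1-\varepsilon)$. This is below $v$ for small $\varepsilon$. Hence every finite subclass admits an estimator with all risks at most $v$.

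Let $\nu$ be a probability law for the sample $z$ that is equivalent to Lebesgue measure. Consider the functions $h(z,x)\ge0$ with $\int h(z,x)^2dx\le1$ for almost all $z$. They form a bounded, closed and convex subset of $L^2(\nu\otimes dx)$, which is therefore weakly compact. On this set define
$$\Psi_g(h)=\int g^{\otimes n}(z)\int\Big\{g(x)\log\frac{g(x)}{h(z,x)^2}-g(x)+h(z,x)^2\Big\}\,dx\,dz.$$
The integrand is nonnegative and convex in $h$. By Fatou's lemma the convex sets $\{\Psi_g\le v\}$ are closed, hence weakly closed. Square roots of the estimators found above show that these sets have the finite intersection property. So they have a common element $h$.

With $w(z)=\int h(z,x)^2dx$, the inner integral equals $D(g\|h^2/w)+w-1-\log w$ when $w>0$, and is infinite when $w=0$. Thus $h^2/w$, defined arbitrarily where $w=0$, has risk at most $v$ on all of $\mathcal G$. ■

**Proof of Proposition 1**

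Condition on the first block. Convexity, the chain rule and Lemma 1 give
$$m\,E\big[D(f\|\hat f)\mid X_1,\dots,X_k\big]\le D(f^{\otimes m}\|\hat q)=\Delta_m(c)+D(p_m\|\hat\ell)+m\sum_jD(f_j\|\hat f_j).$$
To bound the middle term, compare two laws for a pair of arrays $(u,u')$ with $k$ and $m$ rows. Under the first, $u\sim P_k$ and $u'\sim P_m$ independently. Under the second, $u\sim P_k^*$ and the rows of $u'$ are drawn independently from $\hat c(\cdot\,;u)$. By the chain rule, the divergence of the first law from the second is
$$\Delta_k(c)+m\,E\,D\big(c\,\|\,\hat c(\cdot\,;U_1,\dots,U_k)\big).\tag{13}$$
Now keep only the two rank matrices. Under both laws $R(u)\sim p_k$. Given $R(u)$, the matrix $R(u')$ has law $p_m$ under the first and law $\hat\ell$ under the second. By data processing, $E\,D(p_m\|\hat\ell)$ is at most (13). This proves (7). ■

**Proof of Proposition 2**

*Upper bounds.* For (8), use Proposition 1 with $k=n-m$ and nearly minimax $\hat f_j$ and $\hat c$. For (9), take nearly optimal joint densities $q_0$ for $\mathcal C$ and $q_j$ for $\mathcal F_j$. By convexity we may symmetrize the $q_j$. Let $\ell$ be the law of the ranks under $q_0$. Then $D(p_n\|\ell)\le D(c^{\otimes n}\|q_0)$, and (12) gives the bound.

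*Lower bounds.* Draw $c,f_1,\dots,f_d$ independently from finitely supported priors $\pi_0,\pi_1,\dots,\pi_d$, and let $\pi$ be the resulting prior on $\mathcal P$. By the chain rule and independence,
$$I_n(\pi)=I(c;X)+\sum_{j=1}^dI(f_j;X,c,f_1,\dots,f_{j-1})\ge I(c;R)+\sum_{j=1}^dI_n(\pi_j).$$
In the other direction, apply Lemma 1 with $\ell=Ep_n$ and $q_j=Ef_j^{\otimes n}$, average over $\pi$, and use (11). The two bounds together read
$$0\le I_n(\pi)-I(c;R)-\sum_{j=1}^dI_n(\pi_j)\le\bar\Delta_n.\tag{14}$$
When all margins are known and uniform, (14) becomes $0\le I_n(\pi_0)-I(c;R)\le\bar\Delta_n$. The quantity $I(c;R)$ depends only on $\pi_0$, so subtraction gives
$$\Big|I_n(\pi)-\sum_{j=0}^dI_n(\pi_j)\Big|\le\bar\Delta_n.\tag{15}$$
Taking suprema over the priors and using Lemma 2, we obtain the lower bound in (9) from (15), and the last assertion from (14).

Finally, use the monotonicity of Bayes risks twice, and (15) at $n$ and $n+m$:
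$$\begin{aligned}
m\,r_n(\mathcal P)\ge m\,b_n(\pi)&\ge I_{n+m}(\pi)-I_n(\pi)\\
&\ge\sum_{j=0}^d\{I_{n+m}(\pi_j)-I_n(\pi_j)\}-2\bar\Delta_{n+m}\\
&\ge m\sum_{j=0}^db_{n+m}(\pi_j)-2\bar\Delta_{n+m}.
\end{aligned}$$
The priors can be chosen separately, so Lemma 2 gives the lower bound in (8). ■

**Proof of Proposition 3**

The inequality "$\le$" follows from (9). For the converse we construct random margins that hide the sorted columns of $U$. Using Ramsey's theorem to reduce numerical information to ranks goes back at least to Moran, Snir, and Manber (1985). Gravin, Sun, and Tang (2023) construct distributions similar to those of Step 1.

*Step 1: a random increasing map.* Let $N\ge n$ be a power of two and $\varepsilon=1/N$. We claim that there is a finitely supported random strictly increasing map $\tau:\{1,\dots,N\}\to\mathbb N$ such that
$$\|\text{law of }\tau(A)-\text{law of }\tau(A')\|_1\le\varepsilon\tag{16}$$
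for all $n$-element subsets $A,A'$ of $\{1,\dots,N\}$.

Consider maps into $\{1,\dots,N'\}$. By the finite minimax theorem, the smallest possible sum over $(A,A')$ of the left sides of (16) is
$$\max_\phi\min_\tau\sum_{A,A'}\big\{\phi_{A,A'}(\tau(A))-\phi_{A,A'}(\tau(A'))\big\}.$$
Here each $\phi_{A,A'}$ maps the $n$-element subsets of $\{1,\dots,N'\}$ to $[-1,1]$. Given $\phi$, colour each such subset by its vector of $\phi$-values, rounded down to multiples of $\varepsilon\binom Nn^{-2}$. The number of colours is bounded independently of $N'$ and $\phi$. For large $N'$, Ramsey's theorem gives $N$ points all of whose $n$-element subsets have the same colour. Their increasing enumeration $\tau$ makes the sum at most $\varepsilon$, which proves the claim.

*Step 2: a class with a nearly least favourable prior.* Let $g_\tau$ be the uniform density on $\bigcup_i[\tau(i),\tau(i)+1)$. For $\tau$ in the support of its law, put
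$$q=Eg_\tau^{\otimes n},\qquad v_\tau=D(g_\tau^{\otimes n}\|q),\qquad v=\max_\tau v_\tau,\qquad \lambda_\tau=e^{(v_\tau-v)/n}\in(0,1].$$
Cut each unit interval into $K$ equal cells and regard each cell as a circle. In each cell keep an arc of relative length $\lambda_\tau$, placed uniformly and independently of the other cells. Let $g$ equal $g_\tau/\lambda_\tau$ on the arcs and zero elsewhere. Every cell has the same mass under $g$ as under $g_\tau$. Let $\mathcal F$ be the class of all possible $g$. It is uniformly bounded and has bounded support in $[0,\infty)$.

Both $q$ and $g_\tau^{\otimes n}$ are constant on products of unit intervals. Hence
$$D(g^{\otimes n}\|q)=v_\tau-n\log\lambda_\tau=v\quad\text{for every }g\in\mathcal F,$$
and so $\rho_n(\mathcal F)\le v$.

The mixture $q_K=Eg^{\otimes n}$ equals $q$ at points whose coordinates lie in distinct cells. The remaining points have probability at most $n^2/K$ under both densities, and $q_K\le(\min_\tau\lambda_\tau)^{-n}q$. Thus $D(q_K\|q)\le\varepsilon$ for $K$ large enough. Fix such a $K$. By (11),
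$$E\,D(g^{\otimes n}\|q_K)=v-D(q_K\|q)\ge\rho_n(\mathcal F)-\varepsilon.\tag{17}$$

*Step 3: the joint problem.* Take every $\mathcal F_j$ equal to $\mathcal F$, and draw the margins as independent copies of $g$. Apply their quantile functions to the columns of an independent array with law $P_n$ or $P_n^*$. Call the resulting array $X$, and its law $Q$ or $Q^*$ respectively. Then $Q=Ef^{\otimes n}$, and $Q^*$ is the law in Lemma 1 with $\ell=p_n$ and $q_j=q_K$. By (11), (12) and (17),
$$\rho_n(\mathcal P)\ge E\,D(f^{\otimes n}\|Q^*)-D(Q\|Q^*)\ge\Delta_n(c)+d\rho_n(\mathcal F)-d\varepsilon-D(Q\|Q^*).$$
It remains to show that $D(Q\|Q^*)\to0$ as $N\to\infty$.

From here on, expectations refer to the array with law $P_n^*$ and to the random margins. Let $\Lambda=dP_n/dP_n^*$, so that $\Lambda'=dQ/dQ^*=E[\Lambda\mid X]$. We have
$$-1/e\le\Lambda'\log\Lambda'\le E[\Lambda\log\Lambda\mid X].$$
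The variable $\Lambda\log\Lambda$ is integrable and its law does not depend on $N$. So the variables $\Lambda'\log\Lambda'$ are uniformly integrable, and it suffices to prove $E|\Lambda'-1|\to0$.

Let $B=(\lceil NO_i^j\rceil)_{i,j}$ and $\Lambda_N=E[\Lambda\mid R,B]$. Martingale convergence gives $E|\Lambda_N-\Lambda|\to0$. Call $B$ *good* if each of its columns has distinct entries. This fails with probability at most $dn^2/N$.

Let $\mu_B$ be the conditional law of the sorted columns of $X$ given $(R,B)$; it does not depend on $R$. For good $B$ these columns are independent, and column $j$ is distributed as $\tau(B^j)$ plus independent uniform fractional parts. Indeed, the $O_i^j$ are then conditionally independent and uniform in their bins, and the arcs in different unit intervals are independent. Fix a good value $B_0$. By (16), $\|\mu_B-\mu_{B_0}\|_1\le d\varepsilon$ for every good $B$.

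The ranks have the same law under $P_n$ and $P_n^*$, so $E[\Lambda_N-1\mid R]=0$. Therefore
$$\begin{aligned}
E\big|E[\Lambda_N-1\mid X]\big|&=E\,\big\|E[(\Lambda_N-1)(\mu_B-\mu_{B_0})\mid R]\big\|_1\\
&\le2d\varepsilon+2E\big[|\Lambda_N-1|\,\mathbf 1\{B\text{ not good}\}\big]\longrightarrow0.
\end{aligned}$$
Together with $E|\Lambda_N-\Lambda|\to0$, this gives $E|\Lambda'-1|\to0$. ■

**Proof of Proposition 4**

The law $P_n^*$ is the product of the laws of $R,O^1,\dots,O^d$ under $P_n$. The chain rule gives
$$\Delta_n(c)=\sum_jI(O^j;R,O^1,\dots,O^{j-1})\le\sum_jI\big(O^j;R,(O^l)_{l\ne j}\big).$$
Fix $j$. Let $Y_i^j$ consist of the other coordinates of the row of $U$ whose $j$th coordinate has rank $i$. Knowing $(R,(O^l)_{l\ne j})$ is the same as knowing $Y^j=(Y_1^j,\dots,Y_n^j)$ and the $j$th column of $R$. By exchangeability, that column is independent of $(O^j,Y^j)$. Given $O^j$, the $Y_i^j$ are independent with densities $c_j(O_i^j,\cdot)$ (Bhattacharya, 1974). Applying (11) with $q$ equal to the product of the marginal densities of the $Y_i^j$, we get
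$$\Delta_n(c)\le\sum_jI(O^j;Y^j)\le\sum_{j=1}^d\sum_{i=1}^nI(O_i^j;Y_i^j).\tag{18}$$
We now drop the superscript $j$. The variable $O_i$ has the Beta$(i,n+1-i)$ law, and these $n$ densities sum to $n$.

(a) Let $\iota$ be uniform on $\{1,\dots,n\}$ and independent of the sample. Then $(O_\iota,Y_\iota)$ has density $c_j$, so its mutual information $I_*$ does not depend on $n$ and is at most $\int c\log c$. Since $Y_\iota$ is independent of $\iota$ given $O_\iota$,
$$\frac1n\sum_iI(O_i;Y_i)=I_*-I(\iota/n;Y_\iota).$$
As $\iota/n-O_\iota\to0$ in probability, lower semicontinuity gives $\liminf_nI(\iota/n;Y_\iota)\ge I_*$. This proves (a).

(b) We use the logarithmic Sobolev inequality of Bakry and Émery (1985). If a law $\mu$ on an open interval has density $e^{-V}$ with $V''\ge\kappa>0$, then every locally absolutely continuous $h\in L^2(\mu)$ satisfies
$$\operatorname{Ent}_\mu(h^2):=\int h^2\log\frac{h^2}{\int h^2d\mu}\,d\mu\le\frac2\kappa\int(h')^2d\mu.\tag{19}$$
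See Stannat (2000) for such inequalities for Beta laws, and Aras, Lee, Pananjady, and Courtade (2019) for their use in bounding mutual information.

If $\mu$ is the law of $O_i$, then $I(O_i;Y_i)=\int\operatorname{Ent}_\mu(c_j(\cdot,y))\,dy$. Substitute $t=\sin^2x$. The density of $x$ is proportional to $\sin^{2i-1}x\,\cos^{2n-2i+1}x$, so
$$V''(x)=\frac{2i-1}{\sin^2x}+\frac{2n-2i+1}{\cos^2x}\ge2n.$$
Since $(dt/dx)^2=4t(1-t)$, applying (19) to $h=\sqrt{c_j}$ and integrating over $y$ gives
$$I(O_i;Y_i)\le\frac1nE\big[O_i(1-O_i)J_j(O_i)\big].\tag{20}$$
Summing over $i$ proves (b).

(c) For $1<i<n$, the right side of (20) is at most
$$\frac{L_j}nE\Big[\frac1{O_i}+\frac1{1-O_i}\Big]=L_j\Big(\frac1{i-1}+\frac1{n-i}\Big).$$
These terms sum to at most $2L_j(1+\log n)$.

For $i\in\{1,n\}$, use instead $Z=\Phi^{-1}(O_i)$, where $\Phi$ and $\varphi$ are the standard normal distribution function and density. Since $\Phi$ and $1-\Phi$ are log-concave, the law of $Z$ has $V''\ge1$. The Mills ratio bound $\varphi(z)/(1-\Phi(z))\le z+1$ for $z\ge0$ gives $\varphi/\{\Phi(1-\Phi)\}\le|z|+2$ everywhere. By (19),
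$$I(O_i;Y_i)\le\tfrac12E\big[\varphi(Z)^2J_j(O_i)\big]\le L_j(EZ^2+4).$$
As $Z$ is one of $n$ standard normal variables, $Ee^{Z^2/4}\le\sqrt2\,n$, and hence $EZ^2\le4\log(\sqrt2\,n)$. The total for coordinate $j$ is at most $L_j(10\log n+13)$, which proves (c).

(d) By (11), P3 and Jensen's inequality,
$$I(O_i;Y_i)\le E\,D\big(c_j(O_i,\cdot)\|c_j(EO_i,\cdot)\big)\le L_j(\operatorname{Var}O_i)^s\le L_jn^{-s}.$$
Insert this in (18). ■

**Proof of Proposition 5**

All five densities are smooth and positive on $(0,1)^d$. We use two standard facts. First, Fisher information does not increase under a Markov kernel that does not depend on the parameter. Second, if $g$ is a symmetric log-concave density with distribution function $G$, then $g\circ G^{-1}$ is concave, so
$$g(G^{-1}(t))\ge2g(0)\,t(1-t).\tag{21}$$

*Model A.* Let $Z\sim N(0,\Sigma)$. The law of the other coordinates given $Z_j=z$ has Fisher information $\Omega_{jj}-1$ in $z$. Hence $J_j(t)=(\Omega_{jj}-1)/\varphi(\Phi^{-1}(t))^2$, and (21) gives the constant.

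*Model B.* The copula is that of $Z/\sqrt W$, where $W$ is independent of $Z$ and gamma distributed with shape and rate $\nu/2$. Condition on $Z_j/\sqrt W=x$. Then $W$ is gamma with shape $(\nu+1)/2$ and rate $(\nu+x^2)/2$. Given $W$, the other coordinates of $Z$ follow the conditional law of Model A at $z=x\sqrt W$. The information on $x$ in $(W,(Z_l)_{l\ne j})$ is therefore
$$\frac{2(\nu+1)x^2}{(\nu+x^2)^2}+(\Omega_{jj}-1)\frac{\nu+1}{\nu+x^2}\le\frac{(\nu+1)(\Omega_{jj}+1)}{\nu+x^2}.$$
To pass from $x$ to $t$, divide by $h_\nu(x)^2$, where $h_\nu$ is the Student density. Now $\sqrt{\nu+x^2}\,h_\nu(x)$ is the density of the variable $\operatorname{arsinh}(x/\sqrt\nu)$. That density is proportional to $\cosh^{-\nu}$, hence log-concave, and its value at zero is $\sqrt\nu\,h_\nu(0)\ge\sqrt\nu/\pi$. By (21),
$$t^2(1-t)^2J_j(t)\le\frac{\pi^2(\nu+1)}{4\nu}(\Omega_{jj}+1)\le\frac{\pi^2}2(\Omega_{jj}+1).$$

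*Models C, D and E.* Here $\psi$ is the Laplace transform of a positive variable $V$, and $U^j=\psi(E_j/V)$ with independent standard exponential $E_j$ (Marshall and Olkin, 1988). Given $U^j=t=\psi(x)$, the law of $V$ is tilted by the factor $ve^{-xv}/(-\psi'(x))$. This exponential family has information $(\log(-\psi'))''(x)$. The other coordinates depend on $x$ only through $V$, so
$$J_j(t)\le\frac{(\log(-\psi'))''(x)}{\psi'(x)^2}.$$
For Model C the right side is $\theta(1+\theta)/t^2$. For Model E it is $\theta^2/(1-e^{-\theta t})\le\theta^2+\theta/t$. For Model D, with $\alpha=1/\theta$ and $y=-\log t$, it is $(1-\alpha)(1+\alpha y)/(\alpha yt)^2$. Since $1-t\le\min(1,y)$, multiplying the last expression by $t^2(1-t)^2$ gives at most $(1-\alpha^2)/\alpha^2=\theta^2-1$. ■

The next lemma removes the shift of the sample size in (8).

**Lemma 3.** *Let $\mathcal G$ be a convex class of densities on a unit cube that contains the constant $1$, with $a\le g\le1/a$ for all $g\in\mathcal G$. There is a constant $A$, depending only on $a$, such that for $0<\eta\le1/4$ and $n\le N\le(1+\eta)n$,*
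$$r_N(\mathcal G)\le r_n(\mathcal G)\le(1+A\eta)\,r_N(\mathcal G)+e^{-\eta^2n}\log(1/a).$$

*Proof.* The first inequality is clear. Put $\lambda=2\eta$ and $g_\lambda=(1-\lambda)g+\lambda$, which lies in $\mathcal G$. The identity
$$x\log(x/y)-x+y=(x-y)^2\int_0^1\frac{1-w}{y+w(x-y)}\,dw$$
shows that for densities $g,h\ge a$,
$$D(g\|h)\le(1+\lambda/a)(1-\lambda)^{-2}D(g_\lambda\|h_\lambda).\tag{22}$$
A sample of size $N$ from $g_\lambda$ can be simulated with a Binomial$(N,1-\lambda)$ number of observations from $g$. This number has mean at most $(1-\eta)n$. By Hoeffding's inequality it exceeds $n$ with probability at most $e^{-\eta^2n}$.

Fix a finitely supported prior $\pi$, and let $\hat g$ be the posterior mean of $g$ given the simulated sample. Then $\hat g_\lambda$ is the Bayes estimator of $g_\lambda$, so its Bayes risk is at most $r_N(\mathcal G)$. Estimate $g$ by $\hat g$ if $n$ observations suffice for the simulation, and by $1$ otherwise. By convexity, randomization cannot improve on $b_n(\pi)$. Hence (22) gives the stated bound for $b_n(\pi)$, and Lemma 2 completes the proof. ■

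**Proof of Proposition 6**

(a) We first show that in both parametric cases
$$D(c_\theta\|c_{\theta'})\le Ad^2|\theta-\theta'|,\tag{23}$$
where $A$ denotes constants that depend only on the parameter interval.

For Model C, put $y_j=-\log u_j$ and $w=1+\sum_j(e^{\theta y_j}-1)$. Then
$$\log c_\theta=\sum_{l=1}^{d-1}\log(1+l\theta)+(1+\theta)\sum_jy_j-(d+1/\theta)\log w.$$
We have $0\le\log w\le\theta\sum_jy_j$ and $0\le\partial_\theta\log w\le\sum_jy_j$. Thus $|\partial_\theta\log c_\theta|\le Ad(1+\sum_jy_j)$. Each $y_j$ has mean one, and (23) follows.

For Model D, put $\alpha=1/\theta$. The representation of the positive stable variable $V$ by Kanter (1975) gives
$$\log(-\log U^j)=\alpha G_j+\{(1-\alpha)G_0+\zeta_\alpha(W)\},\qquad \zeta_\alpha(w)=\log\frac{\sin w}{\sin^\alpha(\alpha w)\,\sin^{1-\alpha}((1-\alpha)w)}.$$
Here $W$ is uniform on $(0,\pi)$, the variables $G_0,\dots,G_d$ are logarithms of standard exponentials, and all are independent. The derivative $\partial_\alpha\zeta_\alpha(w)$ is bounded uniformly in $w$ when $\alpha$ lies in a compact interval of $(0,1)$. The divergence between two members of the location-scale family of $G_0$ is a smooth function of the two scales and of the difference of locations, and it vanishes when the members coincide. Apply data processing to the vector formed by $W$, the term in braces and $\alpha G_1,\dots,\alpha G_d$. This bounds $D(c_\theta\|c_{\theta'})$ by $A(d+1)|\alpha-\alpha'|$, which gives (23).

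By (23), a uniform mixture over a grid of $O(nd^2)$ parameter values gives $\rho_{n+1}(\mathcal C)=O(\log(nd))$. Averaging predictive densities as in (6) gives
$$r_n(\mathcal C)\le\frac{\rho_{n+1}(\mathcal C)}{n+1}=O\Big(\frac{d\log n}n\Big).$$
For a single copula, $r_n(\mathcal C)=0$. In all three cases $\bar\Delta_{2n}=O(d\log n)$, by Propositions 4(c) and 5.

Take $\eta_n=n^{-1/(4\beta+2)}\sqrt{\log n}$ and $m=\lceil\eta_nn\rceil$. Lemma 3 gives $r_{n\pm m}(\mathcal H)=(1+O(\eta_n))\,r_n(\mathcal H)$. Moreover $\log n/m=O(\eta_nr_n(\mathcal H))$. Inserting these bounds in (8) proves (a), with constants that do not depend on $d$.

(b) With known margins we observe $Z_1,\dots,Z_n\sim N(0,\Sigma)$. Let $\hat\Sigma=\sum_iZ_iZ_i^\top/(n-d-1)$. Then $E\hat\Sigma^{-1}=\Omega$, and the concavity of $\log\det$ gives, for $n\ge2(d+1)$,
$$r_n(\mathcal C)\le\sup_\Sigma E\,D\big(N(0,\Sigma)\|N(0,\hat\Sigma)\big)\le\frac d2\log\frac n{n-d-1}\le\frac{d(d+1)}n.$$
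This is $o(d\,r_n(\mathcal H))$. The rest of the argument is as in (a).

(c) Let $s'=\min(s,1)$. Bounding $D$ by the $\chi^2$ divergence shows that P3 holds with exponent $s'$, uniformly on $\mathcal C$. So $\bar\Delta_n=O(n^{1-s'})$.

On the other hand, $r_n(\mathcal C)$ is at least a constant times $n^{-2s/(2s+d)}$. Indeed, $D$ dominates the squared Hellinger distance, and the usual Assouad construction (Tsybakov, 2009, Section 2.7.2) can be carried out inside $\mathcal C$. Take a nonzero $\chi\in C_c^\infty(0,1)$, a small $\kappa>0$ and an integer $1/h\asymp n^{1/(2s+d)}$, and use
$$1+\kappa h^s\sum_{l\in\{0,\dots,1/h-1\}^d}\omega_l\prod_j\chi'(u_j/h-l_j),\qquad\omega_l\in\{0,1\}.$$
These densities have uniform margins because $\int\chi'=0$.

Since $d\ge2$, we have $s'>2s/(2s+d)$. Take $m=\lceil n/\log n\rceil$ in (8). The remainders are then $o(r_n(\mathcal C))$, and Lemma 3, applied to $\mathcal C$ and to $\mathcal H$, gives $S_{n\pm m}/S_n\to1$. ■

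**Proof of Proposition 7**

The Weierstrass function $w(x)=\sum_{l\ge0}2^{-ls}\cos(2\pi2^lx)$ is $s$-Hölder, has period one and has mean zero. For $0<|\delta|\le1/2$,
$$\int_0^1\{w(x+\delta)-w(x)\}^2dx=2\sum_l2^{-2ls}\sin^2(\pi2^l\delta)\asymp|\delta|^{2s}.\tag{24}$$
The lower bound comes from the term with $1/4<2^l|\delta|\le1/2$. Define the copula density $c(u_1,u_2)=1+w(u_1-u_2)/(2\|w\|_\infty)$.

Let the second margin be uniform. With $\chi$ as above and $1/h$ an integer, let the first margin have distribution function
$$F_\omega(x)=x+\kappa h^{\beta+1}\sum_{l=0}^{1/h-1}\omega_l\,\chi(x/h-l),\qquad\omega_l\in\{0,1\}.$$
Its density lies in $\mathcal H$ when $\kappa$ is small. On the strip $lh<x_1<(l+1)h$, the joint density depends only on $\omega_l$. Changing $\omega_l$ alters the copula factor by an amount whose $L_2$ norm is of exact order $h^{\gamma+1/2}$, by (24). It alters the marginal factor by $O(h^{\beta+1/2})$ in the same norm, which is negligible since $\gamma<\beta$.

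All these densities are bounded above and away from zero. Each strip therefore contributes a squared Hellinger distance of order $h^{2\gamma+1}$. Take $h\asymp n^{-1/(2\gamma+1)}$. Assouad's lemma over the $1/h$ strips bounds the squared Hellinger risk, and hence $r_n(\mathcal P)$, from below by a constant times $h^{2\gamma}$. ■
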